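\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[1]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Conditional Normalized Maximum Likelihood and Latent Information Priors for Any Number of Observations:\\ A Threshold at $N\asymp\sqrt M$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kojima and Komaki proved, under five conditions, that the Bayes projection divergence of the conditional normalized maximum likelihood distribution CNML3, added to the conditional mutual information, is asymptotically independent of the prior. They fix the number $N$ of observations and let the number $M$ of future variables grow. We determine this sum up to $o(1)$ \emph{uniformly in $N$}, for all log-linear models on a finite set and for a wide class of smooth models with compact parameter space. Nothing is assumed about the normalizing constant. The dependence on the prior is carried by an explicit function of $N^2/M$. It disappears when $N\ll\sqrt M$ and when $N\gg\sqrt M$, but in general it persists when $N\asymp\sqrt M$. The same function gives the exact asymptotic gap between the maximum risk of the Bayes projection of CNML3 and the minimax risk. For fixed $N$, we also show that three of the five conditions are superfluous in every model, and we extend the relation with latent information priors to the whole parameter space, including its boundary.
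\end{abstract}

\section{Introduction}

We study the prediction of $M$ future variables from $N\ge1$ observations. Let $\{p(z|\theta):\theta\in\Theta\subset\mathbf R^d\}$ be a family of densities with respect to a $\sigma$-finite measure $\mu$ on $X$. The observations $x\in X^N$ and the future variables $y\in X^M$ are independent draws from one member of the family. We put
\[
n:=N+M,\qquad \lambda:=N^2/M,
\]
and usually suppress $N$ and $M$ in the notation. A predictive density $q(y|x)$ is judged by its Kullback--Leibler (KL) risk
\[
R(\theta,q):=\E_\theta\log\frac{p(y|\theta)}{q(y|x)}.
\]
A prior $\pi$ gives the Bayesian predictive density $p_\pi(y|x)$, whose Bayes risk $R(\pi):=\int R(\theta,p_\pi)\,\dd\pi(\theta)$ is the conditional mutual information. A maximizer of $R(\pi)$ is a latent information prior (LIP) in the sense of \citet{Komaki}.

A different predictor comes from minimax regret. Let $\hat\theta$ be the maximum likelihood estimator (MLE). Among the conditional versions of the normalized maximum likelihood (NML) distribution of \citet{Shtarkov} proposed by \citet{Grunwald} is
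\[
q_{\mathrm{CNML3}}(y|x):=\frac{p(y|\hat\theta(x,y))}{Z(x)},\qquad Z(x):=\int_{X^M}p(y|\hat\theta(x,y))\,\dd\mu(y).
\]
Let $D(\pi)$ be the divergence from $p_\pi$ to CNML3 (see Section~\ref{sec:pre}). Minimizing it gives the Bayes projection of CNML3 (BPCNML3). Write $\mathcal P_K$ for the priors on a compact set $K$, and $\Theta^\circ$ for the interior of $\Theta$. The main theorem of \citet{KK} states that, for fixed $N$ and $K\subset\Theta^\circ$,
\begin{equation}\label{eq:KK}
\sup_{\pi\in\mathcal P_K}\big|D(\pi)+R(\pi)-c^{N,M}\big|\longrightarrow0\qquad(M\to\infty)
\end{equation}
for some constants $c^{N,M}$. They interpret this as an asymptotic identity between BPCNML3 and the Bayesian predictive density based on the LIP. The theorem has five hypotheses, A1--A5, of which the last assumes that $\E_\theta\log Z(x)$ is asymptotically free of $\theta$. They leave open the questions of when A5 holds and what happens at the boundary of $\Theta$.

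We obtain the following results.
\begin{enumerate}
\item For smooth compact models and log-linear models, we prove
\[
D(\pi)+R(\pi)=d\log\frac nN-\frac{dM}{2n}+\int\log g_\lambda\,\dd\pi+o(1)
\]
with an explicit function $g_\lambda$ (Theorem~\ref{thm:main}). The error is uniform over $N=O(\sqrt M)$. It is uniform over all $N\ge1$ under a monotonicity condition that exponential families satisfy. Hence \eqref{eq:KK} extends to $N\ll\sqrt M$ and, under that condition, to $N\gg\sqrt M$.
\item In these two ranges, the KL divergence between the two Bayesian predictive densities tends to zero. In general, the maximum risk of BPCNML3 exceeds the minimax risk by the oscillation of $\log g_\lambda$, up to $o(1)$ (Theorem~\ref{thm:risk}).
\item The range $N\asymp\sqrt M$ is a true exception. There \eqref{eq:KK} fails for every compactly restricted exponential family. The only one-dimensional log-linear models for which \eqref{eq:KK} is uniform in $N$ are binomial (Theorem~\ref{thm:sharp}).
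\item For fixed $N$, conditions A1--A3 can be deleted in every model (Lemma~\ref{lem:exact}), whereas A5 cannot (Example~\ref{ex:IG}). In our two classes, the two Bayesian predictive densities also merge when $K=\Theta$, although \eqref{eq:KK} may then be false (Theorem~\ref{thm:boundary}).
\end{enumerate}
The scale $\sqrt M$ has a simple explanation. For $N\ll M$, the observations move the MLE based on $y$ by about $N/M$, while the likelihood of $y$ has width $M^{-1/2}$.

The closest earlier work is \citet{KK} and the report \citet{KK2}, which considers the Poisson and linear regression models. The normalizing constant of the unconditional NML distribution was evaluated by \citet{Rissanen}; see \citet{TB} for general results on minimax regret. Our evaluation of $Z(x)$ is a smoothed form of Rissanen's idea of expressing that constant through the local law of the MLE. The minimaxity of LIPs and the domination property of Bayes projections are due to \citet{Komaki} for finite sample spaces. \citet{BG1,BG2} prove conditional regret--capacity theorems and expand the risk of additive smoothing predictors for binary sources when both sample sizes grow. We know of no earlier expansion of the risk of CNML3 for general models with growing $N$.

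Section~\ref{sec:pre} fixes the definitions, and Section~\ref{sec:main} contains the results. Section~\ref{sec:num} evaluates them in a normal model, and Section~\ref{sec:conc} lists what remains open. The longer lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

For a compact $K\subset\Theta$, the set $\mathcal P_K$ is compact in the weak topology. We write $\osc_Kf:=\sup_Kf-\inf_Kf$. A \emph{convex body} is a compact convex set with nonempty interior. The letters $c,C$ denote positive constants that do not depend on the sample sizes and may change from line to line.

\subsection{Bayes Projection of Predictive Densities}

With $p_\pi(x,y):=\int p(x,y|\theta)\,\dd\pi(\theta)$, define
\[
D_q(\pi):=\int p_\pi(x,y)\log\frac{p_\pi(y|x)}{q(y|x)}\,\dd\mu(x,y)\ \ge0.
\]
Splitting the logarithm gives the standard identity
\begin{equation}\label{eq:comp}
D_q(\pi)+R(\pi)=\int R(\theta,q)\,\dd\pi(\theta).
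\end{equation}
For $q=q_{\mathrm{CNML3}}$ we write $D:=D_q$ and $F(\theta):=R(\theta,q)$. BPCNML3 is $p_{\hat\pi}$, where $\hat\pi$ minimizes $D$ over $\mathcal P_K$. Since $\mathcal P_K$ contains the point masses, \eqref{eq:KK} is equivalent to $\osc_KF\to0$.

\subsection{Latent Information Priors}

Let $\pi^*$ maximize $R(\pi)$ over $\mathcal P_K$, and put $R^*:=R(\pi^*)$. If $\hat\pi$ or $\pi^*$ is not unique, our statements hold for every choice. We compare the two predictors by
\[
\Delta:=D_{p_{\pi^*}}(\hat\pi)+D_{p_{\hat\pi}}(\pi^*),\qquad
\mathcal E:=\sup_{\theta\in K}R(\theta,p_{\hat\pi})-R^*.
\]
The first is a symmetrized conditional KL divergence. The second is nonnegative by \eqref{eq:comp}. Lemma~\ref{lem:opt} below, with $f=0$, shows that $R^*$ is both the maximum risk of $p_{\pi^*}$ and the minimax risk on $K$.

\section{Main Results}\label{sec:main}

For a sample $z\in X^k$, put $\ell_z(\theta):=\log p(z|\theta)$. We assume that an MLE exists for every sample, with ties broken by a measurable rule that ignores the order of the sample. Define
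\[
W_k(\theta):=\E_\theta\{\ell_z(\hat\theta(z))-\ell_z(\theta)\},\qquad z\in X^k.
\]
Conditions A1--A3 of \citet{KK} are a Lipschitz condition, moment consistency of the MLE, and an envelope condition. The other two are as follows.
\begin{description}
\item[A4.] $W_k\to d/2$ uniformly on $K$.
\item[A5.] $\sup_{\theta\in K}|\E_\theta\log Z(x)-C^{N,M}|\to0$ as $M\to\infty$, for some constants $C^{N,M}$.
\end{description}

\begin{lemma}\label{lem:exact}
In any model, $Z(x)\ge1$ almost surely. If $\E_\theta\log Z(x)<\infty$, then
\begin{equation}\label{eq:exact}
F(\theta)=\E_\theta\log Z(x)-\frac MnW_n(\theta).
\end{equation}
Hence A4 and A5 alone imply \eqref{eq:KK}. If A4 holds and $\E_\theta\log Z(x)$ is finite on $K$, then A5 is also necessary for \eqref{eq:KK}.
\end{lemma}

\begin{proof}
Write $\hat\theta=\hat\theta(x,y)$. We have
\[
p(x|\hat\theta(x))\,p(y|\hat\theta)\ge p(x,y|\hat\theta)\ge p(x|\hat\theta(x))\,p(y|\hat\theta(x)).
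\]
Cancelling the first factor and integrating over $y$ gives $Z(x)\ge1$.

Let $L:=\ell_y(\hat\theta)-\ell_y(\theta)=\log\{q_{\mathrm{CNML3}}(y|x)/p(y|\theta)\}+\log Z(x)$. Its positive part is integrable, because $\log^+u\le u$. Permuting the $n$ coordinates of $(x,y)$ changes neither $\hat\theta$ nor the law of the sample. The average of $L$ over all permutations is $(M/n)\{\ell_{(x,y)}(\hat\theta)-\ell_{(x,y)}(\theta)\}$. Thus $\E_\theta L=(M/n)W_n(\theta)$, which is \eqref{eq:exact}. The last two assertions follow from \eqref{eq:comp}.
\end{proof}

We now replace A4 and A5 by conditions on the density of a single observation. Let $I(\theta)$ be the Fisher information and $\KL(\theta,\eta):=\E_\theta\log\{p(z_1|\theta)/p(z_1|\eta)\}$. Derivatives of $\KL$ are always taken in the second argument. We consider two classes of models.

\begin{description}
\item[C1.] (Smooth compact models.) $\Theta$ is a convex body, on which the model is identifiable and $I$ is positive definite. The model extends to a bounded open convex set $U\supset\Theta$, on which $p(z|\theta)$ is positive and three times continuously differentiable in $\theta$. On $U$, the derivatives of $\log p(z|\theta)$ of orders $1,2,3$ are bounded in norm by a function $H(z)\ge1$, and $\sup_{\theta\in U}\E_\theta e^{\alpha H}<\infty$ for some $\alpha>0$.

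\item[C2.] (Log-linear models.) $X$ is finite, and the model is the closure of the family $p(z)\propto p_0(z)e^{\beta^\top T(z)}$, $\beta\in\mathbf R^d$, where $p_0>0$ and $T(X)$ affinely spans $\mathbf R^d$. The parameter is the mean $\theta=\E\,T$, so $\Theta$ is the convex hull of $T(X)$.
\end{description}
The next condition is used only when $N/\sqrt M\to\infty$.
\begin{description}
\item[C3.] $(\eta-\theta)^\top\nabla\KL(\theta,\eta)>0$ for all $\theta\in\Theta^\circ$ and $\eta\ne\theta$. Here $\eta$ ranges over $\Theta$ under C1 and over $\Theta^\circ$ under C2.
\end{description}

\begin{remark}\label{rem:models}
Under C2 we use the following standard facts \citep{BN}. The probabilities $p(z|\theta)$ are continuous on $\Theta$, and positive and analytic on $\Theta^\circ$. On the relative interior of each face they form the corresponding conditional exponential family. The MLE is the sample mean $\bar T_z$ of $T$. If $V(\eta)$ is the covariance matrix of $T$, then $I=V^{-1}$ and, for $z\in X^k$,
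\[
\nabla\ell_z(\eta)=kV(\eta)^{-1}(\bar T_z-\eta),\qquad \nabla\KL(\theta,\eta)=V(\eta)^{-1}(\eta-\theta).
\]
So C2 implies C3, and the restriction of the model to any convex body $B\subset\Theta^\circ$ satisfies C1 and C3.

By a \emph{compactly restricted exponential family} we mean a minimal family $p(z|\theta)=e^{\theta^\top T(z)-\psi(\theta)}$ with $\Theta$ a convex body in the interior of the natural parameter space. It satisfies C1 with $H=C(1+|T|)$, and it satisfies C3 because $\psi$ is strictly convex. A non-exponential model satisfying C1 and C3 is the Cauchy location family on a compact interval, where $H$ is constant and $\KL(\theta,\eta)=\log\{1+(\eta-\theta)^2/4\}$.
\end{remark}

The function that governs our results is
\begin{equation}\label{eq:g}
g_\lambda(\theta):=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\Theta^\circ}e^{-\lambda Q(\theta,\eta)/2}\sqrt{\det I(\eta)}\,\dd\eta,
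\end{equation}
where
\[
Q(\theta,\eta):=\nabla\KL(\theta,\eta)^\top I(\eta)^{-1}\nabla\KL(\theta,\eta).
\]

The next four lemmas assume C1 or C2 and are proved in the Appendix. The first collects versions of classical results of \citet{Wilks} and \citet{CB} in the form we need.

\begin{lemma}\label{lem:classical}
\begin{enumerate}
\item[(i)] $\sup_k\sup_\Theta W_k<\infty$, and $W_k\to d/2$ uniformly on compact subsets of $\Theta^\circ$.
\item[(ii)] Let $\upsilon_B$ be the uniform prior on a convex body $B\subset\Theta^\circ$. Then $R(\theta,p_{\upsilon_B})-\frac d2\log\frac nN$ is bounded uniformly in $\theta\in B$, $N$ and $M$. As $N\to\infty$ it tends to zero, uniformly in $M$ and on compact subsets of $B^\circ$.
\item[(iii)] For each $\rho>0$, $\sup_{\theta\in\Theta}P_\theta(|\hat\theta(z)-\theta|\ge\rho)\le C_\rho e^{-c_\rho k}$, where $z\in X^k$.
\end{enumerate}
\end{lemma}

For $A\subset\Theta$, put $S_M(A):=\int_{X^M}\sup_{\eta\in A}p(y|\eta)\,\dd\mu(y)$.

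\begin{lemma}\label{lem:sht}
$S_M(\Theta)\le CM^{d/2}$ for large $M$. For every $\eps>0$ there is a convex body $B\subset\Theta^\circ$ such that $S_M(\Theta\setminus B)\le\eps M^{d/2}$ for large $M$.
\end{lemma}

The following evaluation of the normalizing constant is the main step.

\begin{lemma}\label{lem:Z}
The integral $\mathcal J:=\int_{\Theta^\circ}\sqrt{\det I(\eta)}\,\dd\eta$ is finite. Let $K\subset\Theta^\circ$ be compact, and let $M\to\infty$ with $N$ depending on $M$.
\begin{enumerate}
\item[(i)] If $\lambda\to0$, then $\E_\theta\log Z(x)=\frac d2\log\frac M{2\pi}+\log\mathcal J+o(1)$ uniformly on all of $\Theta$.
\item[(ii)] If $\lambda$ is bounded, then $\E_\theta\log Z(x)=d\log\frac nN+\log g_\lambda(\theta)+o(1)$ uniformly on $K$.
\item[(iii)] If $\lambda\to\infty$ and C3 holds, then $\E_\theta\log Z(x)=d\log\frac nN+o(1)$ and $g_\lambda(\theta)\to1$, uniformly on $K$.
\end{enumerate}
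\end{lemma}

The last lemma is the optimality condition behind Theorems 1 and 2 of \citet{Komaki}.

\begin{lemma}\label{lem:opt}
$F$ is continuous on $\Theta$ and $R(\pi)$ is continuous on $\mathcal P_\Theta$, so $\hat\pi$ and $\pi^*$ exist for every compact $K\subset\Theta$. Let $f$ be continuous on $K$, and let $\pi$ maximize $R(\pi)-\int f\,\dd\pi$ over $\mathcal P_K$, with maximum $m$. If $\pi(\Theta^\circ)>0$, then
\[
R(\theta,p_\pi)\le f(\theta)+m\qquad(\theta\in K),
\]
with equality on the support of $\pi$.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume C2, or C1 and C3. For every compact $K\subset\Theta^\circ$,
\begin{equation}\label{eq:main}
\lim_{M\to\infty}\ \sup_{N\ge1}\ \sup_{\pi\in\mathcal P_K}\bigg|D(\pi)+R(\pi)-d\log\frac{N+M}N+\frac{dM}{2(N+M)}-\int\log g_{N^2/M}\,\dd\pi\bigg|=0.
\end{equation}
Under C1 alone, \eqref{eq:main} holds with $N$ restricted to $N^2\le\Lambda M$, for any fixed $\Lambda$.
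\end{theorem}

To read the theorem, put
\[
\omega_K(\lambda):=\osc_K\log g_\lambda.
\]
Since $\mathcal J<\infty$, the integral in \eqref{eq:g} is positive and continuous in $(\lambda,\theta)\in[0,\infty)\times K$, and it is constant at $\lambda=0$. So $\omega_K$ is continuous and tends to $0$ as $\lambda\to0$. Under C3 it also tends to $0$ as $\lambda\to\infty$, by Lemma~\ref{lem:Z}(iii). The theorem gives
\begin{equation}\label{eq:osc}
\osc_KF=\omega_K(N^2/M)+o(1).
\end{equation}
Thus \eqref{eq:KK} holds whenever $N/\sqrt M\to0$ and, under C3, whenever $N/\sqrt M\to\infty$. In the first case one can take $c^{N,M}=\frac d2\log\frac M{2\pi e}+\log\mathcal J$. In particular, A4 and A5 hold in every model satisfying C1 or C2.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:comp}, it suffices to show that
\[
F(\theta)=d\log\frac nN-\frac{dM}{2n}+\log g_\lambda(\theta)+o(1)
\]
uniformly on $K$ along every permitted sequence $(N,M)$ with $M\to\infty$. Passing to a subsequence, we may assume that $\lambda$ is bounded or tends to infinity. Since $Z\le S_M(\Theta)<\infty$, formula \eqref{eq:exact} applies. Its first term is given by Lemma~\ref{lem:Z}(ii) or (iii), and its second by Lemma~\ref{lem:classical}(i).
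\end{proof}

We turn to the predictive densities themselves.

\begin{theorem}\label{thm:risk}
Under the hypotheses of Theorem~\ref{thm:main}, and uniformly over the same range of $N$,
\[
\Delta\le\omega_K(N^2/M)+o(1),\qquad \mathcal E\le\omega_K(N^2/M)+o(1)\qquad(M\to\infty).
\]
If $K$ is the closure of its interior, then
\[
\mathcal E=\omega_K(N^2/M)+o(1).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:comp}, $\hat\pi$ maximizes $R(\pi)-\int F\,\dd\pi$, with maximum $m=-D(\hat\pi)\le0$. Lemma~\ref{lem:opt}, with $f=0$ and $f=F$, gives
\begin{equation}\label{eq:kkt}
R(\theta,p_{\pi^*})\le R^*,\qquad R(\theta,p_{\hat\pi})\le F(\theta)+m\qquad(\theta\in K).
\end{equation}
By \eqref{eq:comp} again, $D_{p_{\pi^*}}(\hat\pi)\le R^*-R(\hat\pi)$ and $D_{p_{\hat\pi}}(\pi^*)\le\int F\,\dd\pi^*+m-R^*$. Adding these,
\begin{equation}\label{eq:Delta}
\Delta\le\int F\,\dd\pi^*-\int F\,\dd\hat\pi\le\osc_KF.
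\end{equation}
Also $m\le R^*-\min_KF$, so \eqref{eq:kkt} gives $\mathcal E\le\osc_KF$. Both upper bounds now follow from \eqref{eq:osc}.

For the lower bound we again pass to subsequences. Since $\mathcal E\ge0$, only the case $\lambda\to\lambda_*\in(0,\infty)$ needs proof. In this case $N\to\infty$. Fix closed balls $B_1,B_2\subset K$ and a convex body $B_0\subset\Theta^\circ$ with $K\subset B_0^\circ$. By \eqref{eq:comp} and Lemma~\ref{lem:classical}(ii),
\[
R^*\le\max_KR(\theta,p_{\upsilon_{B_0}})=\frac d2\log\frac nN+o(1)=R(\upsilon_{B_1})+o(1).
\]
Comparing $\hat\pi$ with $\upsilon_{B_1}$, we obtain
\begin{equation}\label{eq:m}
m\ge R^*-\max_{B_1}F-o(1).
\end{equation}

We claim that the support of $\hat\pi$ meets $B_2$ for large $M$. Let $B_2$ have center $\theta_0$ and radius $2\rho$, and let $A:=\{y:|\hat\theta(y)-\theta_0|<\rho\}$. By Lemma~\ref{lem:classical}(iii), $P_{\theta_0}(A)\to1$. If the support misses $B_2$, the same lemma gives $p_{\hat\pi}(A|x)\le Ce^{-cM}$ for every $x$. The data processing inequality for $\{A,A^c\}$ then gives $R(\theta_0,p_{\hat\pi})\ge cM$ for large $M$. This contradicts $R(\theta_0,p_{\hat\pi})\le F(\theta_0)=O(\log M)$, and the claim follows.

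The second inequality in \eqref{eq:kkt} is an equality on the support of $\hat\pi$. With \eqref{eq:m} and Theorem~\ref{thm:main}, this yields
\[
\mathcal E\ge\min_{B_2}F-\max_{B_1}F-o(1)=\min_{B_2}\log g_{\lambda_*}-\max_{B_1}\log g_{\lambda_*}-o(1).
\]
Since $K$ is the closure of its interior, suitable small balls bring the last difference arbitrarily close to $\omega_K(\lambda_*)$.
\end{proof}

The next theorem shows that the last term of \eqref{eq:main} cannot be replaced by a constant.

\begin{theorem}\label{thm:sharp}
Let $K\subset\Theta^\circ$ be nonempty, compact and equal to the closure of its interior.
\begin{enumerate}
\item[(a)] In a compactly restricted exponential family, $\omega_K(\lambda)>0$ for every $\lambda\in(0,\infty)$. Hence, along any sequence $(N,M)$ with $M\to\infty$,
\[
\eqref{eq:KK}\text{ holds}\iff\mathcal E\to0\iff\big|\log(N/\sqrt M)\big|\to\infty.
\]
\item[(b)] Assume C2. If \eqref{eq:KK} holds uniformly in $N$, then $\sum_{i,j}\partial_i\partial_jV_{ij}$ is constant on $\Theta^\circ$. For $d=1$, \eqref{eq:KK} holds uniformly in $N$ if and only if $T$ is an affine function of a binomial variable.
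\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $\nabla\KL(\theta,\eta)=\nabla\psi(\eta)-\nabla\psi(\theta)$. So $g_\lambda(\theta)$ is a constant multiple of the value at $s=\nabla\psi(\theta)$ of
\[
\int_\Theta\exp\Big\{-\frac\lambda2(\nabla\psi(\eta)-s)^\top I(\eta)^{-1}(\nabla\psi(\eta)-s)\Big\}\sqrt{\det I(\eta)}\,\dd\eta.
\]
This function of $s\in\mathbf R^d$ is positive and real analytic, and it vanishes at infinity. It is therefore not constant on the open set $\nabla\psi(K^\circ)$. The equivalences follow from \eqref{eq:osc} and Theorem~\ref{thm:risk}.

(b) Taking $N=\lceil\sqrt{\lambda_0M}\rceil$ in \eqref{eq:osc} shows that $g_{\lambda_0}$ is constant on $K$ for each $\lambda_0>0$. Let $\phi_\Sigma$ be the density of $\mathrm N(0,\Sigma)$. Under C2,
\[
g_\lambda(\theta)=\int_{\Theta^\circ}\phi_{V(\eta)/\lambda}(\theta-\eta)\,\dd\eta.
\]
Take a smooth $f$ with compact support in $K^\circ$ and $\int f=0$, and let $\zeta$ be a standard normal vector. Since $V$ and $\Theta$ are bounded, Taylor's formula gives
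\[
0=\int fg_\lambda=\int_{\Theta^\circ}\E f\big(\eta+\lambda^{-1/2}V(\eta)^{1/2}\zeta\big)\,\dd\eta=\frac1{2\lambda}\int\sum_{i,j}V_{ij}\,\partial_i\partial_jf+O(\lambda^{-3/2}).
\]
Multiply by $\lambda$, let $\lambda\to\infty$ and integrate by parts. It follows that $\sum\partial_i\partial_jV_{ij}$ is constant on $K^\circ$, and hence on $\Theta^\circ$ by analyticity.

For $d=1$, rescale $T$ so that $\Theta=[0,1]$. Then $V$ is quadratic and vanishes at both endpoints, so $V(\theta)=\theta(1-\theta)/r$ for some $r>0$. Solving $\dd\theta/\dd\beta=V(\theta)$ shows that $\sum_zp_0(z)e^{\beta T(z)}$ is proportional to $(1+ce^{\beta/r})^r$. The expansion of the latter as $\beta\to-\infty$ is finite only if $r$ is an integer, and then $rT$ is binomial.

Conversely, if $rT$ is binomial with $r$ trials, then $Z$ is the normalizing constant of the Bernoulli model with sample sizes $rN$ and $rM$. That constant does not depend on the observations \citep[Lemma 4]{KK}. Hence $\osc_KF\le\osc_KW_n$ by \eqref{eq:exact}, and this tends to zero uniformly in $N$.
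\end{proof}

So far $K$ has avoided the boundary. Under C2 we have $W_n=0$ at each vertex of $\Theta$. By \eqref{eq:exact} and Lemmas~\ref{lem:classical}(i) and~\ref{lem:Z}(i), relation \eqref{eq:KK} is therefore false for $K=\Theta$ and fixed $N$. The relation between the two predictors nevertheless survives.

\begin{theorem}\label{thm:boundary}
Assume C1 or C2, let $K=\Theta$, and fix $N$. Then $\Delta\to0$ and $R^*-R(\hat\pi)\to0$ as $M\to\infty$.
\end{theorem}

\begin{proof}
Put $\tilde F:=F-\frac d2\log\frac M{2\pi e}-\log\mathcal J$. By \eqref{eq:exact} and Lemmas~\ref{lem:classical}(i) and~\ref{lem:Z}(i), $\tilde F$ is uniformly bounded on $\Theta$ and tends to zero uniformly on compact subsets of $\Theta^\circ$. The optimality of $\hat\pi$ gives
\begin{equation}\label{eq:gap}
0\le R^*-R(\hat\pi)\le\int\tilde F\,\dd\pi^*-\int\tilde F\,\dd\hat\pi\le C.
\end{equation}
By Lemma~\ref{lem:classical}(ii), $R^*\ge\frac d2\log M-C$. So $R(\pi)\ge\frac d2\log M-C$ for both $\pi=\pi^*$ and $\pi=\hat\pi$.

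Given $\eps\in(0,1)$, take $B$ from Lemma~\ref{lem:sht}. Let $q$ be the average of the two densities $\sup_{\eta\in A}p(y|\eta)/S_M(A)$ for $A=\Theta$ and $A=\Theta\setminus B$. For either set, $R(\theta,q)\le\log\{2S_M(A)\}$ when $\theta\in A$. By \eqref{eq:comp}, for large $M$ and every prior $\pi$,
\[
R(\pi)\le\frac d2\log M+C-\pi(\Theta\setminus B)\log\frac1\eps,
\]
with $C$ independent of $\eps$. Thus $\pi^*$ and $\hat\pi$ give mass at most $C/\log(1/\eps)$ to $\Theta\setminus B$. Since $\eps$ is arbitrary, both integrals in \eqref{eq:gap} tend to zero. Both priors also charge $\Theta^\circ$ for large $M$. So Lemma~\ref{lem:opt} applies, the first inequality in \eqref{eq:Delta} remains valid, and $\Delta\to0$.
\end{proof}

Smoothness on $\Theta^\circ$ alone is not enough for A5, even when CNML3 exists.

\begin{example}[Inverse Gaussian Distributions]\label{ex:IG}
Let $X=(0,\infty)$, $\Theta=(0,1]$, $N=1$ and
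\[
p(z|\theta)=(2\pi z^3)^{-1/2}\exp\{-(z-\theta)^2/(2\theta^2z)\}.
\]
The MLE is $\min\{\bar z,1\}$, and the mean $\bar z$ of $k$ variables has density $\{k/(2\pi\bar z^3)\}^{1/2}e^{-L_k}$, where $L_k:=k(\bar z-\theta)^2/(2\theta^2\bar z)$. The log-likelihood ratio lies in $[0,L_k]$ and equals $L_k$ when $\bar z\le1$. Since $2L_k$ is exactly chi-squared with one degree of freedom \citep{Shuster}, A4 holds on every compact $K\subset(0,1)$.

The set $\{y:\hat\theta(x,y)=1\}$ contributes at most $1$ to $Z(x)$. After the substitution $\bar y=M^{-1/3}s$, the rest is
\[
\frac{M^{2/3}}{\sqrt{2\pi}}\int_0^{M^{-2/3}(M+1-x)_+}s^{-3/2}\exp\Big\{-\frac{(x-M^{-1/3}s)^2}{2s(s+M^{-2/3}x)^2}\Big\}\,\dd s.
\]
For $s\le x/2$ the exponential is at most $e^{-1/(18s)}$. Hence $M^{-2/3}Z(x)\le C(1+x^{-1/2})$, and by dominated convergence
\[
M^{-2/3}Z(x)\to(2\pi)^{-1/2}\int_0^\infty s^{-3/2}e^{-x^2/(2s^3)}\,\dd s=c_0x^{-1/3}.
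\]
For $M\ge64$ we also have $\log\{M^{-2/3}Z(x)\}\ge-C(1+x)^2$. This follows by integrating over $1\le s\le2$ if $x\le M/2$, and from $Z\ge1$ otherwise. A second use of dominated convergence gives
\[
\E_\theta\log Z(x)=\tfrac23\log M+\log c_0-\tfrac13\E_\theta\log x+o(1).
\]
The family has a strictly monotone likelihood ratio, so $\E_\theta\log x$ is strictly increasing in $\theta$. Thus A5 and \eqref{eq:KK} fail whenever $K$ contains two points.
\end{example}

\begin{remark}
Without a global condition, CNML3 may also fail to exist. For exponential distributions with unrestricted rate,
\[
Z(x)=\int_0^\infty\frac{s^{M-1}}{\Gamma(M)}\Big(\frac n{N\bar x+s}\Big)^Me^{-ns/(N\bar x+s)}\,\dd s=\infty,
\]
because the integrand is of order $1/s$ at infinity. The normalizing constant shown to be independent of $x$ in Example 4 of \citet{KK} is therefore infinite.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

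Consider $\mathrm N(\theta,1)$ with $\Theta=[-a,a]$ and $K=[-b,b]$, where $0<b<a$. With $\Phi$ the standard normal distribution function, \eqref{eq:g} becomes
\[
g_\lambda(\theta)=\Phi\big(\sqrt\lambda(a-\theta)\big)-\Phi\big(-\sqrt\lambda(a+\theta)\big).
\]
This agrees with the exact normalizing constant computed in the proof of Lemma 6 of \citet{KK}, which in our notation is $Z(x)=1+(M/N)g_\lambda(\bar x)$. By Theorem~\ref{thm:risk}, the limiting excess maximum risk of BPCNML3 is $\log\{g_\lambda(0)/g_\lambda(b)\}$. For $a=1$ and $b=0.9$, this formula gives the following values in nats.
\begin{center}
\begin{tabular}{c|ccccccc}
$\lim N/\sqrt M$ & 0.1 & 0.5 & 1 & 2 & 5 & 10 & 20\\ \hline
$\lim\mathcal E$ & 0.004 & 0.09 & 0.29 & 0.50 & 0.37 & 0.17 & 0.02
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}

For the models considered here, the relation between CNML3 and LIPs found by \citet{KK} needs no assumption on the normalizing constant and is not confined to fixed $N$. Under C3 it holds on both sides of $N\asymp\sqrt M$, and at that scale the loss of minimaxity of BPCNML3 is exactly $\omega_K(N^2/M)+o(1)$.

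Three questions are not settled by our proofs. We have not treated $N\gg\sqrt M$ for models that violate C3. For $d\ge2$, Theorem~\ref{thm:sharp}(b) gives only a necessary condition. Finally, Theorem~\ref{thm:boundary} is proved only for fixed $N$.

\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:classical}}

Assume C1 first. We begin with estimates that are also used later. The bound
\begin{equation}\label{eq:dom}
p(z_1|\eta)\le p(z_1|\theta)e^{|\eta-\theta|H(z_1)}
\end{equation}
justifies differentiation under the integral sign. So the score has mean zero, $\KL$ and its derivatives up to order three are jointly continuous, and $\nabla^2\KL(\theta,\theta)=I(\theta)$. With identifiability and compactness, this gives $\KL(\theta,\eta)\ge c|\eta-\theta|^2$ on $\Theta\times\Theta$.

For $z\in X^k$ and $\theta\in U$, put
\[
\xi_z(\theta):=k^{-1/2}\nabla\ell_z(\theta),\qquad \bar H_z:=\frac1k\sum_iH(z_i),\qquad G_z(\theta):=|\xi_z(\theta)|+\bar H_z.
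\]
Each coordinate of the score of one observation has moment generating function at most $e^{Cs^2}$ for $|s|\le\alpha/2$. Also $\E_\theta e^{b\bar H_z}\le(\E_\theta e^{\alpha H})^{b/\alpha}$ for $k\ge b/\alpha$. By H\"older's inequality, for each $b>0$ and all large $k$,
\begin{equation}\label{eq:mgf}
\sup_{\theta\in U}\E_\theta e^{bG_z(\theta)}\le C_b.
\end{equation}
By Taylor's formula, for $\theta,\eta\in U$ with $|\eta-\theta|\le k^{-1/2}$,
\begin{equation}\label{eq:taylor}
|\ell_z(\eta)-\ell_z(\theta)|\le G_z(\theta),\qquad|\nabla\ell_z(\eta)|\le\sqrt k\,G_z(\theta).
\end{equation}

Let $\mathcal T_k(\theta,\eps)$ be the set of $z$ with $\|k^{-1}\nabla\ell_z+\nabla\KL(\theta,\cdot)\|_{C^1(\Theta)}\le\eps$. Then
\begin{equation}\label{eq:typ}
\sup_{\theta\in\Theta}P_\theta\big(z\notin\mathcal T_k(\theta,\eps)\big)\le C_\eps e^{-c_\eps k}.
\end{equation}
Indeed, by Bernstein's inequality, $\bar H_z\le C$ outside an event of exponentially small probability. When $\bar H_z\le C$, the functions $k^{-1}\nabla\ell_z$ and $k^{-1}\nabla^2\ell_z$ are uniformly Lipschitz, as are their expectations. It then suffices to apply Bernstein's inequality at the points of a finite net. By \eqref{eq:typ}, we can fix $\eps_k\to0$ so slowly that $\mathcal T_k(\theta):=\mathcal T_k(\theta,\eps_k)$ has probability $1-O(k^{-4})$, uniformly in $\theta$.

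On $\mathcal T_k(\theta,\eps)$, integration along a segment gives
\begin{equation}\label{eq:far}
k^{-1}\{\ell_z(\eta)-\ell_z(\theta)\}\le\eps|\eta-\theta|-c|\eta-\theta|^2\qquad(\eta\in\Theta).
\end{equation}
Hence $|\hat\theta(z)-\theta|\le\eps/c$, which proves (iii).

Write $\xi=\xi_z(\theta)$ and $L(u):=\ell_z(\theta+u/\sqrt k)-\ell_z(\theta)$ for $u\in\sqrt k(\Theta-\theta)$. On $\mathcal T_k(\theta)$, for large $k$,
\begin{equation}\label{eq:quad}
L(u)\le|u||\xi|-c|u|^2.
\end{equation}
For $|u|\le\rho\sqrt k$ with $\rho$ small, this holds because the eigenvalues of $\nabla^2\ell_z$ are at most $-ck$ there. For larger $u$ it follows from \eqref{eq:far}. On the same event, $L(u)=u^\top\xi-\frac12u^\top I(\theta)u+o(1)$ uniformly for bounded $u$. Off this event we use $|L(u)|\le Ck\bar H_z$, which contributes $O(1/k)$ to expectations by the Cauchy--Schwarz inequality.

By \eqref{eq:quad}, $\sup L\le C|\xi|^2$ on $\mathcal T_k(\theta)$, so $W_k=\E_\theta\sup L$ is uniformly bounded. Let $\theta=\theta_k\to\theta_*\in\Theta^\circ$. Then $\xi$ converges in law to $\mathrm N(0,I(\theta_*))$ by Lyapunov's theorem. By \eqref{eq:quad} the maximizer of $L$ is bounded in probability, so $\sup L=\frac12\xi^\top I(\theta_*)^{-1}\xi+o_P(1)$. Uniform integrability follows from \eqref{eq:mgf}, and $W_k(\theta_k)\to d/2$. This proves (i).

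For (ii), let $J:=\int_{\sqrt k(B-\theta)}e^{L(u)}\,\dd u$ for $\theta\in B$, so that
\[
e_k(\theta):=\E_\theta\log\frac{p(z|\theta)}{p_{\upsilon_B}(z)}-\frac d2\log k=\log\vol B-\E_\theta\log J.
\]
By convexity, $\sqrt k(B-\theta)$ contains a subset of the unit ball of volume at least $c$. So $\log J\ge-C-G_z(\theta)$ by \eqref{eq:taylor}. Moreover $\log J\le C(1+|\xi|^2)$ on $\mathcal T_k(\theta)$ by \eqref{eq:quad}, and $\log J\le Ck\bar H_z$ always. Hence $e_k$ is uniformly bounded on $B$. If $\theta_k\to\theta_*\in B^\circ$, the local expansion of $L$ and \eqref{eq:quad} give
\[
\log J=\tfrac d2\log2\pi-\tfrac12\log\det I(\theta_*)+\tfrac12\xi^\top I(\theta_*)^{-1}\xi+o_P(1),
\]
and the expectations converge by the same bounds. So $e_k$ converges uniformly on compact subsets of $B^\circ$. The quantity in (ii) equals $e_n(\theta)-e_N(\theta)$, and (ii) follows.

Now assume C2. Part (ii) involves only the restriction to $B$, which satisfies C1, and (iii) is Hoeffding's inequality. The log-likelihood ratio is at most Pearson's statistic for the full multinomial model, so $W_k\le|X|-1$. Given a compact $K\subset\Theta^\circ$, choose a convex body $B\subset\Theta^\circ$ with $K\subset B^\circ$. For $\theta\in K$, the log-likelihood ratios of the full and restricted models lie in $[0,Ck]$. They agree unless $\bar T_z\notin B$, which has exponentially small probability. This proves (i). \qed

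\subsection{Proof of Lemma~\ref{lem:sht}}

The set function $S_M$ is subadditive. Under C1, \eqref{eq:mgf} and \eqref{eq:taylor} give $S_M(A)\le C$ whenever $A$ has diameter at most $M^{-1/2}$. Using a grid, $\Theta$ is covered by $CM^{d/2}$ such sets, and $\Theta\setminus B$ by $\{C\vol(\Theta\setminus B)+o(1)\}M^{d/2}$ of them. Both claims follow.

Assume C2. By continuity, it suffices to bound $S_M(\Theta^\circ)$ and $S_M(\Theta^\circ\setminus B)$. Divide $\Theta^\circ$ into finitely many pieces according to the ordering of $X$ by decreasing probability, with ties broken in a fixed way. Fix a piece. Go through $X$ in its order, and select $z$ whenever $T(z)$ is affinely independent of the values already selected. This gives $z_0,\dots,z_d$, with $p(z_0|\theta)\ge1/|X|$. Put
\[
r_z:=\sqrt{p(z|\theta)/p(z_0|\theta)}\in(0,1].
\]
Each $T(z)$ is an affine combination of those $T(z_i)$ for which $z_i$ is not later than $z$. Hence $r_z=c_z\prod_{i=1}^dr_{z_i}^{a_{zi}}$ for constants $c_z$ and $a_{zi}$, and $a_{zi}\ne0$ implies $r_{z_i}\ge r_z$ throughout the piece.

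We claim that $r=(r_z)_{z\in X}$ is a Lipschitz function of $(r_{z_1},\dots,r_{z_d})$ on the piece. Take two of its points, put $\delta:=\max_i|r_{z_i}-r'_{z_i}|$, and suppose that $r_z\ge r'_z$. If $r_z\le2\delta$, then $r_z-r'_z\le2\delta$. Otherwise $|\log(r_{z_i}/r'_{z_i})|\le2\delta/r_z$ whenever $a_{zi}\ne0$, and so
\[
r_z-r'_z\le r_z\log(r_z/r'_z)\le2\delta\sum_i|a_{zi}|.
\]
This proves the claim. Since $\sqrt{p(z|\theta)}=r_z/|r|$ and $|r|\ge1$, these square roots are Lipschitz in the same coordinates.

Let $A$ be the part of the piece where $(r_{z_1},\dots,r_{z_d})$ lies in a given cube of side $M^{-1/2}$. On $A$, each $\sqrt{Mp(z|\theta)}$ varies by at most $C$. With $f_j(\nu):=e^{-\nu}\nu^j/j!$, a vector of counts $(k_z)$ with sum $M$ has probability
\[
\frac1{f_M(M)}\prod_{z\in X}f_{k_z}\big(Mp(z|\theta)\big).
\]
By Stirling's formula, the factor for $z_0$ divided by $f_M(M)$ is at most $C$. For the other factors, the bound $\sum_j|f_j'(\nu)|\le\nu^{-1/2}$ gives
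\[
\sum_j\sup_{\nu_1\le\nu\le\nu_2}f_j(\nu)\le1+2(\sqrt{\nu_2}-\sqrt{\nu_1}).
\]
Summing over $(k_z)_{z\ne z_0}$, we obtain $S_M(A)\le C$.

The piece is covered by $(\sqrt M+1)^d$ such sets, which proves the first assertion. Its points with $\min_ir_{z_i}\ge\eps$ have bounded $\beta$, so they lie in a convex body inside $\Theta^\circ$. The remaining points are covered by $d(\eps\sqrt M+1)(\sqrt M+1)^{d-1}$ such sets. Summing over the pieces and rescaling $\eps$ proves the second assertion. \qed

\subsection{Proof of Lemma~\ref{lem:Z}}

\paragraph{Step 1: Reduction to deterministic observations.}
Uniform convergence can be tested along sequences. We let $\theta$ depend on $M$ and pass to a subsequence along which
\[
\theta\to\theta_*,\qquad\lambda\to\lambda_*\in[0,\infty],\qquad M/n\to t.
\]
If $\lambda_*<\infty$, then $t=1$. If $\lambda_*>0$, then $N\ge c\sqrt M$, and we need only consider $\theta\in K$. Call a sequence of samples $x\in X^N$ \emph{regular} if
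\[
M^{-1/2}\nabla\ell_x\to0\quad(\text{when }\lambda_*=0),\qquad N^{-1}\nabla\ell_x\to-\nabla\KL(\theta_*,\cdot)\quad(\text{when }\lambda_*>0).
\]
Convergence is meant in $C^1(\Theta)$ under C1, and in $C^1(B)$ for every convex body $B\subset\Theta^\circ$ under C2. In Steps 2--5 we show that $\mathcal J<\infty$ and that every regular sequence satisfies
\begin{align}
M^{-d/2}Z(x)&\to\gamma:=(2\pi)^{-d/2}\int_{\Theta^\circ}e^{-\lambda_*Q(\theta_*,\eta)/2}\sqrt{\det I(\eta)}\,\dd\eta&&(\lambda_*<\infty),\label{eq:lim1}\\
(N/n)^dZ(x)&\to1&&(\lambda_*=\infty).\label{eq:lim2}
\end{align}

We first deduce the lemma from these limits. There are sets $\mathcal G\subset X^N$ with $P_\theta(\mathcal G^c)=O(M^{-2})$ such that every sequence chosen from them is regular:
\begin{itemize}
\item Under C1, take $\mathcal T_N(\theta)$ if $\lambda_*>0$. If $\lambda_*=0$, take $\{N\bar H_x\le C_1N+M^{1/4}\}$, where $e^{\alpha C_1}=\sup_U\E_\theta e^{\alpha H}$, and use Markov's inequality.
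\item Under C2, take $X^N$ if $\lambda_*=0$. If $\lambda_*>0$, take $\{|\bar T_x-\theta|\le N^{-1/4}\}$ and use Hoeffding's inequality.
\end{itemize}
So \eqref{eq:lim1} and \eqref{eq:lim2} hold uniformly on $\mathcal G$. By Lemmas~\ref{lem:exact} and~\ref{lem:sht}, $0\le\log Z\le C\log M$, and also $0\le\log(n/N)\le\log(M+1)$. Hence $\mathcal G^c$ is negligible when we take logarithms and expectations. If $\lambda_*<\infty$, dominated convergence gives $M^{-d/2}(n/N)^dg_\lambda(\theta)\to\gamma$. This yields (i), (ii) and the first part of (iii).

For the second part of (iii), we have $Q(\theta,\eta)\ge c|\eta-\theta|^2$ on $K\times\Theta^\circ$. Under C1 this follows from Taylor's formula near the diagonal, and from C3 and compactness away from it. Under C2 it holds because $V$ is bounded. Since $\mathcal J<\infty$, the region $|\eta-\theta|>\rho$ contributes $O(\lambda^{d/2}e^{-c\lambda\rho^2})$ to \eqref{eq:g}. On the rest, with $\rho$ small, substitute $\eta=\theta+w/\sqrt\lambda$. Then $\lambda Q\to w^\top I(\theta_*)w$, and dominated convergence gives $g_\lambda(\theta)\to1$.

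\paragraph{Step 2: A smoothing identity.}
In Steps 2--4 we assume C1, so that $\mathcal J<\infty$ trivially. Fix a regular sequence and write $\hat\theta=\hat\theta(x,y)$. Let $\kappa$ be a continuous probability density supported in the unit ball. Put
\[
h:=\sqrt M/n\le M^{-1/2},\qquad u:=(\hat\theta-\eta)/h.
\]
For large $M$, the closed $h$-neighborhood of $\Theta$ lies in $U$. Inserting $1=h^{-d}\int\kappa(u)\,\dd\eta$ into the definition of $Z$ and using Fubini's theorem,
\begin{equation}\label{eq:smooth}
Z(x)=h^{-d}\int_U\Psi(\eta)\,\dd\eta,\qquad\Psi(\eta):=\E_\eta\big[\kappa(u)\,e^{\ell_y(\hat\theta)-\ell_y(\eta)}\big].
\end{equation}
The expectation is over $y$ only, and we set $\Psi=0$ outside $U$. By \eqref{eq:taylor}, the variable in brackets is at most $Ce^{G_y(\eta)}$. By \eqref{eq:mgf}, it is uniformly integrable and $\Psi\le C$.

\paragraph{Step 3: The local limit.}
Let $\eta$ depend on $M$. Suppose that $\eta\to\eta_*\in\Theta^\circ$, that $M^{-1/2}\nabla\ell_x(\eta)\to v$, and that either $\lambda_*<\infty$ or $\eta_*=\theta_*$. Write $I=I(\eta_*)$ and $\xi=\xi_y(\eta)$. Uniformly over $y\in\mathcal T_M(\eta)$,
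\[
n^{-1}\nabla(\ell_x+\ell_y)\to-\nabla\KL(\eta_*,\cdot)\quad\text{in }C^1(\Theta).
\]
Indeed, if $\lambda_*<\infty$ the contribution of $x$ is $O(M^{-1/2})$. If $\eta_*=\theta_*$ and $\lambda_*=\infty$, then $N^{-1}\nabla\ell_x$ and $M^{-1}\nabla\ell_y$ have this same limit.

Hence, on this event, $\hat\theta\to\eta_*$ and $\hat\theta$ is an interior point. The likelihood equation reads
\[
0=\nabla\ell_x(\eta)+\sqrt M\,\xi-n\{I+o(1)\}(\hat\theta-\eta).
\]
Under $P_\eta$ we therefore have $u=I^{-1}(\xi+v)+o_P(1)$. Since $\sqrt M(\hat\theta-\eta)=(M/n)u$,
\[
\ell_y(\hat\theta)-\ell_y(\eta)=t\,u^\top\xi-\tfrac12t^2u^\top Iu+o_P(1).
\]
Now $\xi$ converges in law to $\mathrm N(0,I)$, and $\phi_I(\xi)\exp(tu^\top\xi-\frac12t^2u^\top Iu)=\phi_I(\xi-tIu)$. Using uniform integrability and substituting $\xi=Iu-v$, we obtain
\begin{equation}\label{eq:local}
\Psi(\eta)\to\det I\int\kappa(u)\,\phi_I\big((1-t)Iu-v\big)\,\dd u.
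\end{equation}

\paragraph{Step 4: Integration over $\eta$.}
Suppose that $\lambda_*<\infty$. For fixed $\eta\in\Theta^\circ$, Step 3 applies with $t=1$ and $v=-\sqrt{\lambda_*}\,\nabla\KL(\theta_*,\eta)$. The limit in \eqref{eq:local} is
\[
(2\pi)^{-d/2}\sqrt{\det I(\eta)}\,e^{-\lambda_*Q(\theta_*,\eta)/2}.
\]
For fixed $\eta\notin\Theta$ we have $\Psi(\eta)=0$ eventually, and $\partial\Theta$ has measure zero. Since $h^{-d}\sim M^{d/2}$, bounded convergence in \eqref{eq:smooth} gives \eqref{eq:lim1}.

Suppose that $\lambda_*=\infty$ and C3 holds. By regularity, $\tau:=\hat\theta(x)\to\theta_*$, so $\nabla\ell_x(\tau)=0$ eventually. Substitute $\eta=\tau+w/\sqrt\lambda$ in \eqref{eq:smooth}. Because $h\sqrt\lambda=N/n$,
\[
(N/n)^dZ(x)=\int\Psi(\tau+w/\sqrt\lambda)\,\dd w.
\]
For fixed $w$, Step 3 applies with $\eta_*=\theta_*$ and $v=-Iw$. The limit in \eqref{eq:local} is then $\det I\int\kappa(u)\phi_I(I\{(1-t)u+w\})\,\dd u$, whose integral over $w$ is $1$.

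It remains to find a dominating function. For large $M$,
\begin{equation}\label{eq:mono}
(\tau-\eta')^\top\nabla\ell_x(\eta')\ge cN|\eta'-\tau|^2\qquad(\eta'\in\Theta).
\end{equation}
On a small ball about $\theta_*$, this holds because $\nabla\ell_x(\tau)=0$ and the eigenvalues of $\nabla^2\ell_x$ are at most $-cN$. Outside the ball, the left side divided by $N$ converges uniformly to $(\eta'-\theta_*)^\top\nabla\KL(\theta_*,\eta')$, which is bounded away from zero by C3.

Since $\hat\theta$ maximizes $\ell_x+\ell_y$ on a convex set, $(\tau-\hat\theta)^\top\nabla(\ell_x+\ell_y)(\hat\theta)\le0$. With \eqref{eq:mono}, this gives $cN|\hat\theta-\tau|\le|\nabla\ell_y(\hat\theta)|$. When $\kappa(u)\ne0$, the right side is at most $\sqrt M\,G_y(\eta)$ by \eqref{eq:taylor}, and so
\[
|w|\le\sqrt\lambda\,(h+|\hat\theta-\tau|)\le1+G_y(\eta)/c.
\]
Therefore $\Psi(\eta)\le Ce^{-c|w|}\E_\eta e^{2G_y(\eta)}\le Ce^{-c|w|}$. Dominated convergence proves \eqref{eq:lim2}.

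Inserting the indicator of $\{\hat\theta\in\Theta^\circ\}$ into \eqref{eq:smooth} affects neither the bounds nor \eqref{eq:local}. Thus \eqref{eq:lim1} and \eqref{eq:lim2} also hold for the part of $Z(x)$ that comes from $\{y:\hat\theta\in\Theta^\circ\}$.

\paragraph{Step 5: Log-linear models.}
Assume C2. Let $B\subset\Theta^\circ$ be a convex body with $K\subset B^\circ$. Let $Z_B(x)$ be the part of $Z(x)$ that comes from
\[
\hat\theta=(N\bar T_x+M\bar T_y)/n\in B^\circ.
\]
By the formula for the score in Remark~\ref{rem:models}, the MLE of the model restricted to $B$ lies in $B^\circ$ exactly when $\hat\theta$ does, and then the two coincide. So the last paragraph of Step 4 applies to $Z_B$. It satisfies \eqref{eq:lim1} with the integral taken over $B$, and it satisfies \eqref{eq:lim2}. (When $\lambda_*=0$, the point $\theta_*$ plays no role and need not lie in $B$.)

Taking $\lambda_*=0$ and using $Z_B\le S_M(\Theta)\le CM^{d/2}$ shows that $\int_B\sqrt{\det I}$ is bounded independently of $B$. Hence $\mathcal J<\infty$. For any $\lambda_*<\infty$, we have $0\le Z-Z_B\le S_M(\Theta\setminus B^\circ)$. Letting $B$ increase to $\Theta^\circ$ and applying Lemma~\ref{lem:sht} gives \eqref{eq:lim1}.

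Finally, let $\lambda_*=\infty$ and keep $B$ fixed. Regularity gives $\bar T_x\to\theta_*\in B^\circ$. If $\hat\theta\notin B^\circ$, then
\[
|\hat\theta-\bar T_y|=\frac NM|\hat\theta-\bar T_x|\ge\frac{cN}M.
\]
Since $T$ is bounded, Pinsker's inequality gives $\KL(\bar T_y,\hat\theta)\ge c|\hat\theta-\bar T_y|^2$. Hence
\[
p(y|\hat\theta)=p(y|\bar T_y)\,e^{-M\,\KL(\bar T_y,\hat\theta)}\le p(y|\bar T_y)\,e^{-c\lambda}.
\]
Summing over $y$ and using Lemma~\ref{lem:sht},
\[
(N/n)^d(Z-Z_B)\le C(N/n)^dM^{d/2}e^{-c\lambda}\le C\lambda^{d/2}e^{-c\lambda}\to0.
\]
This proves \eqref{eq:lim2}. \qed

\subsection{Proof of Lemma~\ref{lem:opt}}

Under C1, \eqref{eq:dom} and a finite covering of $\Theta$ show that $\int H(z)\sup_\Theta p(z|\theta)\,\dd\mu(z)<\infty$. In particular, $Z$ is bounded for each $N$ and $M$. For $z\in X^k$, both $|\log\{p(z|\theta)/p_\pi(z)\}|$ and $\ell_z(\hat\theta(z))-\ell_z(\theta)$ are at most $C\sum_iH(z_i)$. By dominated convergence and \eqref{eq:exact}, $F$ is continuous and $R(\theta,p_\pi)$ is jointly continuous in $(\theta,\pi)$. So $R(\pi)$ is continuous.

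Under C2, CNML3 is positive and all integrals over $X^n$ are finite sums. So $F$ is continuous, as is $R(\pi)$, which is a linear combination of entropies and their prior averages. If $\pi(\Theta^\circ)>0$, then $p_\pi$ is positive, and $R(\theta,p_\pi)$ is jointly continuous at $(\theta,\pi)$ for every $\theta$.

Now let $\pi$ be the maximizer. For $\theta\in K$ and $0<s<1$, put $\pi_s:=(1-s)\pi+s\delta_\theta$. By \eqref{eq:comp},
\[
R(\pi_s)=(1-s)\int R(\eta,p_{\pi_s})\,\dd\pi(\eta)+sR(\theta,p_{\pi_s})\ge(1-s)R(\pi)+sR(\theta,p_{\pi_s}).
\]
Subtracting $\int f\,\dd\pi_s$ gives $m\ge(1-s)m+s\{R(\theta,p_{\pi_s})-f(\theta)\}$. Hence $R(\theta,p_{\pi_s})\le f(\theta)+m$, and letting $s\to0$ proves the inequality. Its two sides are continuous in $\theta$ and have the same integral under $\pi$, so they agree on the support of $\pi$. \qed

\end{document}
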